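# Sharp Minimax Regret for Discounted Linear Mixture MDPs via Value-Biased Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based reinforcement learning along one trajectory of a discounted MDP whose transition kernel is linear in an unknown $d$-dimensional parameter. Write $H=1/(1-\gamma)$. Hung, Hsieh, Mete and Kumar (2023) state a regret bound of $O(dH^2\sqrt T\log T)$ for Value-Biased Maximum Likelihood Estimation (VBMLE). They assume that the support of the kernel and its smallest positive entry $p_{\min}$ are known, and their constant depends on $p_{\min}$. We drop these assumptions and prove three results with universal constants. (i) VBMLE, recomputed at random times, has regret $O(dH^{3/2}\sqrt T\log T)$ for every $T$. (ii) Sampling from a value-biased likelihood improves this to $O(dH^{3/2}\sqrt{T\log T})$. (iii) Every learner has worst-case regret $\Omega(\min\{HT,\,dH^{3/2}\sqrt{T\log(e+HT/d^2)}\})$ when $d\ge3$, $\gamma\ge1/2$ and $T\ge20H$. If also $HT\ge d^3$, the minimax regret is therefore $\Theta(\min\{HT,\,dH^{3/2}\sqrt{T\log T}\})$. This improves both the best known upper bound and the best known lower bound.

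## 1 Introduction

A model-based learner estimates the dynamics and plans in the estimated model. In large MDPs this requires structure, and a standard choice is the linear mixture model $P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$ with known features $\phi$. We consider the discounted problem without resets.

Two approaches to this problem are known. The first uses regression and confidence sets. It reaches $\widetilde O(dH^{3/2}\sqrt T)$ when $d\ge H$ and $T$ is large (Zhou et al., 2021a), against a lower bound of $\Omega(dH^{3/2}\sqrt T)$ (Zhou et al., 2021b). The second is VBMLE (Hung et al., 2023), which maximizes the log-likelihood plus a multiple of the optimal value. It needs no confidence sets, but its stated bound is larger by a factor $\sqrt H$. The explicit form of that bound also contains a term of order $d^2p_{\min}^{-4}\sqrt T$. Neither approach identifies the order of the minimax regret. We ask: *what is this order, and does value biasing attain it?*

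Our contributions are as follows.

- **VBMLE without $p_{\min}$.** If each estimate is held for a geometric time, VBMLE has regret $O(dH^{3/2}\sqrt T\log T)$ (Theorem 1). There is no burn-in term, and no dependence on $p_{\min}$, the feature and parameter norms, or the numbers of states and actions.
- **The optimal rate.** A randomized version has regret $O(dH^{3/2}\sqrt{T\log T})$ (Theorem 2). The main tool is a decoupling inequality for whole trajectories that loses no horizon factor and no logarithm.
- **A matching lower bound.** The factor $\sqrt{\log T}$ is necessary (Theorem 3), so the previous lower bound is not tight.

All three results hold both for the regret of Hung et al. and for the regret of Zhou et al.

## 2 Related Works

**Value Biasing.** The principle comes from adaptive control (Kumar and Becker, 1982; Kumar and Lin, 1982). Mete et al. (2021) analyze it in tabular MDPs, and Hung et al. (2023) in our setting. Liu et al. (2023) treat episodic problems with general function classes. Yang et al. (2025) treat linear mixture Markov games, with a sample complexity of order $d^2H^4/\epsilon^2$ in the discounted case. Our randomized rule is the optimistic posterior of Zhang (2022) and Agarwal and Zhang (2022), combined with the geometric resampling of Xu et al. (2022). For this rule, our contribution is the analysis.

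**Episodic Linear Mixture MDPs.** Zhou and Gu (2022) obtain horizon-free bounds by weighted regression, and Wang et al. (2024) obtain them from likelihood confidence sets. Goo and Hong (2026) prove nearly minimax Bayesian regret for posterior sampling. These results use resets and leave logarithmic factors unresolved.

**Infinite-Horizon Linear Mixture MDPs.** UCLK has regret $\widetilde O(dH^2\sqrt T)$ (Zhou et al., 2021b). The best discounted bound we know is that of UCLK$^+$ (Zhou et al., 2021a), namely $\widetilde O(dH^{3/2}\sqrt T+H^2\sqrt{dT})$ plus terms polynomial in $d$ and $H$. Chae et al. (2024) extend this method to average reward. These algorithms are computationally efficient given an integration oracle. We make no such claim for ours.

**Sharp Logarithmic Factors.** In tabular episodic MDPs, the minimax regret has no logarithmic factor once there are enough episodes (Zamir et al., 2026). In linear bandits with changing action sets, Li et al. (2019) prove that $\sqrt{\log T}$ is necessary. Our lower bound borrows their idea of geometrically growing features. It also uses quadratic losses, as in Shamir (2013), and the argument behind the van Trees inequality (Gill and Levit, 1995).

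## 3 Problem Formulation

**MDPs with Linear Feature Mapping.** The state and action spaces $\mathcal S,\mathcal A$ are finite and of arbitrary size. The learner knows the reward $r:\mathcal S\times\mathcal A\to[0,1]$, the discount $\gamma\in(0,1)$ and the features $\phi(s'|s,a)\in\mathbb R^d$. Put $P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$. Hung et al. call this model a linear MDP.

Only the projection of $\theta$ onto the span of the features matters. Let $\Theta$ be the set of $\theta$ in this span for which $P_\theta$ is a transition kernel. It is compact and convex. Our only assumption is that the true kernel is $P_{\theta^*}$ for some $\theta^*\in\Theta$.

Let $\mu$ be the uniform probability measure on $\Theta$ within its affine hull. By scaling,
$$\mu\big((1-\eta)\theta+\eta\Theta\big)\ge\eta^d\qquad(\theta\in\Theta,\ 0<\eta\le1).\tag{1}$$

**Optimal Value and Regret.** The discounted value functions of $P_\theta$ are $V^\pi(s;\theta)$, $V^*(s;\theta)$ and $Q^*(s,a;\theta)$. We omit $\theta$ when it equals $\theta^*$. Let $\pi_\theta$ be the deterministic optimal policy of $P_\theta$, with ties broken in a fixed order.

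At time $t$ the learner sees $s_t$, chooses a stationary policy $\pi_t$, and plays $a_t\sim\pi_t(\cdot|s_t)$. Let $\mathcal F_t$ contain everything observed or drawn up to and including $a_t$. Define
$$\mathcal R(T)=\sum_{t=1}^T\big[V^*(s_t)-V^{\pi_t}(s_t)\big],$$
$$\mathcal R^{\rm ns}(T)=\sum_{t=1}^T\Big[V^*(s_t)-\mathbb E\Big(\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i})\,\Big|\,\mathcal F_t\Big)\Big].$$
The first is the regret of Hung et al. The second is that of Zhou et al., which evaluates the learner's actual, nonstationary future behavior. Both are at most $HT$. The letters $c,C$ denote positive universal constants that may change between lines.

## 4 VBMLE with Random Holding Times

**The Two Update Rules.** Let $\ell_t(\theta)=\sum_{i<t}\log P_\theta(s_{i+1}|s_i,a_i)$, which may equal $-\infty$. Time is divided into epochs, and epoch $k$ starts at time $t_k$. *VBMLE* selects
$$\theta_k\in\arg\max_{\theta\in\Theta}\Big\{\ell_{t_k}(\theta)+\frac{2\sqrt k}{H}V^*(s_{t_k};\theta)\Big\}.\tag{2}$$
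The maximum exists by upper semicontinuity. *Randomized VBMLE* sets $\lambda=\min\{1,\sqrt{H\log T/T}\}$ and draws $\theta_k$ from
$$\rho_k(d\theta)\propto\exp\Big(\frac12\ell_{t_k}(\theta)+\frac\lambda H\sum_{j<k}V^*(s_{t_j};\theta)\Big)\mu(d\theta).\tag{3}$$

> **Algorithm 1.** Set $t_1=1$ and $\nu=\gamma^{3/2}$. For $k=1,2,\dots$:
> 1. Obtain $\theta_k$ from (2), or from (3) in the randomized version.
> 2. Follow $\pi_{\theta_k}$. After each transition, end the epoch with probability $1-\nu$, using an independent coin. The state is not reset.

**Features of the Algorithm.**

- **Fewer updates.** Hung et al. recompute their estimate at every step. Since $1/H\le1-\nu\le3/(2H)$, Algorithm 1 makes $O(1+T/H)$ updates on average. Our theorems do not cover updating at every step.
- **No tuning.** Rule (2) uses no regularizer, confidence level, support information or knowledge of $T$. Rule (3) uses $T$.
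- **Oracles.** Rule (2) needs a global maximizer of a non-concave objective, as in Hung et al. Rule (3) needs an exact sample.

## 5 Regret Analysis

Let $h^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2=1-\sum\sqrt{pq}$. For a path $\tau=((s_i,a_i))_{i\le n}$ and $\theta\in\Theta$, write $p_i=P_{\theta^*}(\cdot|s_i,a_i)$ and $q_i=P_\theta(\cdot|s_i,a_i)$. Set
$$I(\theta,\tau)=\sum_{i\le n}h^2(p_i,q_i).$$
Let $F_t(\theta)$ be this quantity for the learner's first $t-1$ steps. Define also
$$G_k=\frac{V^*(s_{t_k})-V^{\pi_{\theta_k}}(s_{t_k})}H\in[0,1],\qquad \operatorname{err}(s,\theta)=\frac{V^*(s;\theta)-V^{\pi_\theta}(s)}H\le1.$$
Appendix A proves the supporting lemmas, and Appendix B proves the theorems.

### 5.1 From Likelihood to Value Error

The first lemma shows that only the initial state of each epoch matters.

**Lemma 1.** Under Algorithm 1, with probability at least $1-2\delta$,
$$\max\{\mathcal R(T),\mathcal R^{\rm ns}(T)\}\le8H^2\sum_{k:\,t_k\le T}G_k+10H^2\log(2/\delta).$$

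The next lemma replaces the confidence ellipsoid of Hung et al. They noticed a link between this likelihood and portfolio selection. We use the volume argument for universal portfolios (Cover, 1991; Blum and Kalai, 1999), which needs no lower bound on probabilities.

**Lemma 2.** With probability at least $1-\delta$, for all $t$ and all $\theta\in\Theta$,
$$\tfrac12\big(\ell_t(\theta)-\ell_t(\theta^*)\big)+F_t(\theta)\le2d\log t+2+\log(1/\delta).$$

The main difficulty is that the law of a trajectory is not linear in $\theta$, and adding up one-step errors loses a factor $\sqrt H$. We therefore measure the error of a whole path by one number. If $q_i=p_i$ for all $i$, put $\kappa=0$. Otherwise let $\kappa>0$ solve
$$\sum_{i,s'}\min\Big\{\frac{|q_i(s')-p_i(s')|}{\kappa},\ \frac{(q_i(s')-p_i(s'))^2}{p_i(s')\,\kappa^2}\Big\}=1,\tag{4}$$
where the minimum is its first entry if $p_i(s')=0$. The left side decreases continuously and strictly from $\infty$ to $0$, so $\kappa$ is well defined. Put $J(\theta,\tau)=\min\{1,\kappa\}$.

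**Lemma 3.** Fix an initial state and a deterministic stationary policy. Let $\mathrm{TV}_n$ be the total variation distance between the laws of $(s_1,\dots,s_{n+1})$ under $P_\theta$ and $P_{\theta^*}$. Then $\mathrm{TV}_n\le58\,\mathbb EJ(\theta,\tau)$, where $\tau$ consists of the first $n$ state-action pairs under $P_{\theta^*}$.

**Lemma 4.** For every $\theta\in\Theta$ and path $\tau$ of length $n$, there is $X=X(\theta,\tau)\in\mathbb R^d$ with $\langle X,\theta-\theta^*\rangle=J(\theta,\tau)$ such that, for all $\theta'\in\Theta$,
$$|\langle X,\theta'-\theta^*\rangle|\le2n,\qquad\min\{1,\langle X,\theta'-\theta^*\rangle^2\}\le24\min\{1,I(\theta',\tau)\}.$$

Lemma 4 controls only clipped squares. We therefore need a clipped version of the linear decoupling inequality of Russo and Van Roy (2016) and Zhang (2022).

**Lemma 5.** Let $(x,w)$ be a random pair of vectors in $\mathbb R^d$ with $\langle x,w\rangle\in[0,1]$. Let $(x',w')$ be an independent copy. Then
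$$(\mathbb E\langle x,w\rangle)^2\le8d\;\mathbb E\min\{1,\langle x,w'\rangle^2\}.$$

An *epoch path from $(s,\theta)$* is generated by following $\pi_\theta$ from $s$ in the true MDP. Its length is independent of the transitions and has law $\omega_n=(1-\nu)\nu^{n-1}$, $n\ge1$. Lemmas 3–5 give the following bounds.

**Proposition 1.** Fix $s\in\mathcal S$, and let $\tau$ be an epoch path from $(s,\theta)$.

(a) For fixed $\theta$, we have $\operatorname{err}(s,\theta)\le116\,(\mathbb EJ(\theta,\tau)^{7/4})^{4/7}$.

(b) Let $\theta$ have any law on $\Theta$, and let $\theta'$ have the same law independently of $(\theta,\tau)$. Then
$$\mathbb E\operatorname{err}(s,\theta)\le1700\sqrt{d\;\mathbb E\min\{1,I(\theta',\tau)\}}.$$

For rule (2) we use a clipped version of the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Its proof shrinks uncertain features, in the spirit of Zhou and Gu (2022).

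**Lemma 6.** Let $W\subset\mathbb R^d$ be compact with $0\in W$. For $k\le K$, let $w_k\in W$ and let $x_k$ satisfy $\sup_{w\in W}|\langle x_k,w\rangle|\le R$. Put
$$\Phi_k=\sum_{j<k}\min\{1,\langle x_j,w_k\rangle^2\},\qquad\Lambda=2d\log(1+KdR^2).$$
For every $B\ge1$ there is a set $\mathcal B$ of at most $2B\Lambda$ indices such that
$$\text{(a)}\ \sum_{k\notin\mathcal B:\,\Phi_k\le B}\frac{\langle x_k,w_k\rangle^2}{1+\Phi_k}\le\Lambda,\qquad\text{(b)}\ \sum_{k:\,\Phi_k\le B}\min\{1,\langle x_k,w_k\rangle^2\}\le2B\Lambda.$$

### 5.2 Regret Bounds of VBMLE

**Theorem 1.** For every MDP of Section 3, every $T\ge2$ and every $\delta\in(0,1)$, Algorithm 1 with rule (2) satisfies, with probability at least $1-\delta$,
$$\max\{\mathcal R(T),\mathcal R^{\rm ns}(T)\}\le\frac{C\sqrt T}{(1-\gamma)^{3/2}}\Big(d\log T+\log\frac1\delta\Big).$$

**Theorem 2.** Under the same conditions, Algorithm 1 with rule (3) satisfies, with probability at least $1-\delta$,
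$$\max\{\mathcal R(T),\mathcal R^{\rm ns}(T)\}\le\frac{C\sqrt T}{(1-\gamma)^{3/2}}\Big(d\sqrt{\log T}+\log\frac1\delta\Big).$$

*Proof Sketch.*

1. By Lemma 1, it suffices to bound $\sum_kG_k$ over $K\approx T/H$ epochs.
2. Under (2), Lemma 2 shows that the past Hellinger error of $\theta_k$ is at most about $\sqrt k$ times its current value error. Proposition 1(a) and Lemma 6 then bound the sum of the value errors.
3. Under (3), the normalizing constant of $\rho_k$ serves as a potential, and Proposition 1(b) replaces Lemma 6. This saves a factor $\sqrt{\log T}$.

### 5.3 A Matching Lower Bound

**Theorem 3.** Let $d\ge3$, $\gamma\ge1/2$ and $T\ge20H$. There are finite $\mathcal S,\mathcal A$, a reward, a feature map and an initial state such that every learner satisfies
$$\sup_{\theta^*}\mathbb E\,\mathcal R(T)\ge c\min\Big\{HT,\ dH^{3/2}\sqrt{T\log(e+HT/d^2)}\Big\}.$$
The same holds for $\mathcal R^{\rm ns}(T)$. The instances satisfy $\|\theta^*\|_2\le1.2$ and $\sum_{s'}\|\phi(s'|s,a)\|_2\le2$.

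*Proof Sketch.* The action is an estimate of an unknown vector. Its squared error, times a scale $z$, raises the probability of leaving a rewarding state. Information costs regret at a price proportional to $1/z$. The scale doubles at random times, so earlier information was expensive and cannot make the later levels much easier. With $M\approx\log(HT/d^2)$ levels, each contributes about $dH^{3/2}\sqrt{T/M}$.

**Corollary 1.** Let $d\ge3$, $\gamma\ge1/2$ and $T\ge\max\{20H,d^3/H\}$. For either notion of regret, the minimax expected regret over the MDPs of Section 3 is
$$\Theta\Big(\min\Big\{\frac T{1-\gamma},\ \frac{d\sqrt{T\log T}}{(1-\gamma)^{3/2}}\Big\}\Big),$$
and randomized VBMLE attains it.

*Proof.* Rule (3) does not depend on $\delta$, so we may integrate the tail bound of Theorem 2. For the lower bound, $HT\ge d^3$ gives $HT/d^2\ge T^{1/3}$. ∎

**Remark.** If $20H\le T<d^3/H$, the two bounds differ by at most $O(\sqrt{\log d})$. We do not close this gap.

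## 6 Conclusion

With random holding times, VBMLE is within $O(\sqrt{\log T})$ of the minimax regret in the range of Corollary 1, with no assumption on $p_{\min}$. Its randomized version is within a universal constant. It remains open whether rule (2) itself, or any polynomial-time algorithm, attains the exact rate.

## A Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 1

Let $g_t=V^*(s_t)-V^{\pi_t}(s_t)$ and $\Delta_t=V^*(s_t)-Q^*(s_t,a_t)$. Then $0\le\Delta_t\le g_t\le H$. Put $\tilde g_{t+1}=0$ if an epoch starts at $t+1$, and $\tilde g_{t+1}=g_{t+1}$ otherwise. The Bellman equations and the independence of the coin give
$$\mathbb E[\tilde g_{t+1}|\mathcal F_t]=(\nu/\gamma)(g_t-\Delta_t)=g_t-c_t,$$
where
$$c_t=(1-\sqrt\gamma)g_t+\sqrt\gamma\,\Delta_t\ge\max\{g_t/(2H),\Delta_t\}.$$
Hence $\prod_{t\le T}\frac{H+\tilde g_{t+1}}{H+g_t}e^{c_t/(2H)}$ has mean at most one. Within epoch $k$ the fractions telescope to at least $1/(1+G_k)\ge e^{-G_k}$. By Markov's inequality, with probability at least $1-\delta$,
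$$\sum_{t\le T}c_t\le2H\Big(\sum_{k:\,t_k\le T}G_k+\log\frac1\delta\Big).\tag{5}$$
This proves the claim for $\mathcal R(T)\le2H\sum_tc_t$.

Let $b_t\in[0,H]$ be the $t$-th summand of $\mathcal R^{\rm ns}$. Then $b_t=\Delta_t+\gamma\mathbb E[b_{t+1}|\mathcal F_t]$. Since $b_t\ge\Delta_t$ and $1/\gamma\ge1+1/H$, we get $\mathbb E[b_{t+1}|\mathcal F_t]\ge b_t+b_t/H-2\Delta_t$. Therefore
$$\mathbb E\Big[\frac{2H-b_{t+1}}{2H-b_t}\Big|\mathcal F_t\Big]\le\exp\Big(-\frac{b_t}{2H^2}+\frac{2\Delta_t}H\Big).$$
The product of these fractions over $t\le T$ is at least $1/2$. So, with probability at least $1-\delta$,
$$\mathcal R^{\rm ns}(T)\le4H\sum_{t\le T}\Delta_t+2H^2\log(2/\delta).$$
Now use $\Delta_t\le c_t$ and (5). ∎

### A.2 Proof of Lemma 2

Let $M_t(\theta)$ be the exponential of the left side. Since $\mathbb E_p\sqrt{q/p}=1-h^2(p,q)\le e^{-h^2(p,q)}$, it is a nonnegative supermartingale with $M_1=1$. By Ville's inequality, with probability at least $1-\delta$ we have $\int M_t\,d\mu\le1/\delta$ for all $t$.

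The case $t=1$ is trivial. Fix $t\ge2$ and $\theta$, let $\eta=t^{-2}$, and take $\theta'\in(1-\eta)\theta+\eta\Theta$. Then $P_{\theta'}\ge(1-\eta)P_\theta$, so $\frac12\ell_t(\theta')\ge\frac12\ell_t(\theta)-1$. Subadditivity of the square root gives
$$F_t(\theta')\ge F_t(\theta)-t\sqrt\eta=F_t(\theta)-1.$$
By (1), $\int M_t\,d\mu\ge e^{-2}t^{-2d}M_t(\theta)$, which proves the claim. ∎

### A.3 Proof of Lemma 3

We use a stopping argument in the style of Lenglart (1977). Work under $P_{\theta^*}$, and let $\mathbb E_i$ condition on $s_1,\dots,s_i$. Put
$$D_i=\frac{q_i(s_{i+1})}{p_i(s_{i+1})}-1,\qquad Z_i=\prod_{j\le i}(1+D_j),\qquad Z_0=1.$$
Then
$$\mathrm{TV}_n=\mathbb E(1-Z_n)_+=\int_0^1\Pr(1-Z_n>y)\,dy.$$

Fix $y\in(0,1)$. Suppressing the argument $s'$, define
$$A_i=\sum_{j\le i}\sum_{s':\,p_j>0}\min\Big\{p_j,\frac{(q_j-p_j)^2}{p_jy^2}\Big\},\qquad B_i=\sum_{j\le i}\sum_{s'}|q_j-p_j|\,\mathbf 1\{|q_j-p_j|>yp_j\}.$$
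Let $\bar D_i=D_i\mathbf 1\{|D_i|\le y\}$. Then
$$\mathbb E_i\mathbf 1\{|D_i|>y\}\le A_i-A_{i-1},\quad\mathbb E_i\bar D_i^2\le y^2(A_i-A_{i-1}),\quad|\mathbb E_i\bar D_i|\le B_i-B_{i-1}.$$
The last bound uses $\sum_{s'}(q_i-p_i)=0$.

Let $\chi_i$ be the indicator that $\max_{j<i}|Z_j-1|\le y$, $A_i\le1$ and $B_i\le y/4$. It is determined by $s_1,\dots,s_i$. Moreover,
$$\chi_iZ_{i-1}\le2,\qquad\sum_i\chi_i(A_i-A_{i-1})\le\min\{1,A_n\},\qquad\sum_i\chi_i(B_i-B_{i-1})\le y/4.$$

Suppose that $1-Z_n>y$, $A_n\le1$ and $B_n\le y/4$. Then $\sum_i\chi_iZ_{i-1}D_i=Z_\sigma-1$, where $\sigma$ is the first index with $|Z_\sigma-1|>y$. Since $|\sum_i\chi_iZ_{i-1}\mathbb E_i\bar D_i|\le y/2$, one of two events occurs.

- Some $i$ has $\chi_i=1$ and $|D_i|>y$. This has probability at most $\mathbb E\min\{1,A_n\}$.
- The martingale sum $\sum_i\chi_iZ_{i-1}(\bar D_i-\mathbb E_i\bar D_i)$ exceeds $y/2$ in absolute value. Its second moment is at most $4y^2\,\mathbb E\min\{1,A_n\}$, so this has probability at most $16\,\mathbb E\min\{1,A_n\}$.

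Also $\Pr(A_n>1)\le\mathbb E\min\{1,A_n\}$. Thus
$$\Pr(1-Z_n>y)\le18\,\mathbb E\min\{1,A_n\}+\Pr(B_n>y/4).\tag{6}$$

We integrate in $y$ on each path. If $\kappa=0$, then $A_n=B_n=0$. Otherwise (4) gives $B_n\le\kappa$ for $y\ge\kappa$, so $B_n>y/4$ forces $y<4\kappa$. Furthermore,
$$\int_\kappa^\infty A_n\,dy\le\sum_{i,s':\,p_i>0}\min\Big\{2|q_i-p_i|,\frac{(q_i-p_i)^2}{p_i\kappa}\Big\}\le2\kappa.$$
Hence $\int_0^1\min\{1,A_n\}\,dy\le3J$ and $\int_0^1\mathbf 1\{B_n>y/4\}\,dy\le4J$. Integrating (6) gives the constant $18\cdot3+4=58$. ∎

### A.4 Proof of Lemma 4

If $\kappa=0$, take $X=0$. Otherwise let
$$f_i=\operatorname{sign}(q_i-p_i)\min\Big\{1,\frac{|q_i-p_i|}{p_i\kappa}\Big\},\qquad X=\frac J\kappa\sum_{i,s'}f_i(s')\,\phi(s'|s_i,a_i),$$
where the minimum is $1$ if $p_i(s')=0$. Sums below run over $(i,s')$.

By (4), $\sum f(q-p)=\kappa$, so $\langle X,\theta-\theta^*\rangle=J$. Also $\sum pf^2\le\sum f(q-p)/\kappa=1$. The bound $2n$ follows from $|f|\le1$ and $J\le\kappa$.

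Let $q'$ be the transition probabilities of $\theta'$, and put $I'=I(\theta',\tau)$. Write
$$q'-p=(\sqrt{q'}-\sqrt p)^2+2\sqrt p\,(\sqrt{q'}-\sqrt p).$$
Cauchy–Schwarz gives $|\langle X,\theta'-\theta^*\rangle|\le2I'+2\sqrt{2I'}$. If $I'\le1$, the square of this bound is at most $24I'$. If $I'>1$, the claim is trivial. ∎

### A.5 Proof of Lemma 5

Assume $m=\mathbb E\langle x,w\rangle>0$. Draw $4d$ independent pairs $(x_i,w_i)$ from the law with density $\langle x,w\rangle/m$ relative to the original law. The matrix
$$N_{ij}=\frac{\langle x_i,w_j\rangle}{\sqrt{\langle x_i,w_i\rangle\langle x_j,w_j\rangle}}$$
has unit diagonal and rank at most $d$. We claim that $U=\sum_{i\ne j}\min\{1,N_{ij}^2\}$ is at least $2d$.

This is clear if at least $2d$ entries exceed one in absolute value. Otherwise, delete the row index of each such entry. Among the remaining indices, choose a principal submatrix $N'$ of order $2d$. All its entries lie in $[-1,1]$. The trace is at most the nuclear norm, so
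$$(2d)^2=(\operatorname{tr}N')^2\le d\,\|N'\|_F^2\le d\,(2d+U).$$
This proves the claim.

Taking expectations and returning to the original law gives
$$2d\le\frac{16d^2}{m^2}\,\mathbb E\min\{\langle x,w\rangle\langle x',w'\rangle,\ \langle x,w'\rangle^2\}.$$
The first entry of the minimum is at most one. ∎

### A.6 Proof of Proposition 1

Since $\omega_n\ge\gamma^{3n/2}/H$,
$$\sum_{n\ge1}\gamma^{7n/3}\omega_n^{-4/3}\le\frac{H^{4/3}}{1-\gamma^{1/3}}\le3H^{7/3}.$$
For any $u_n\ge0$, Hölder's inequality therefore gives
$$\frac1H\sum_{n\ge1}\gamma^nu_n\le2\Big(\sum_n\omega_nu_n^{7/4}\Big)^{4/7}\le2\Big(\sum_n\omega_nu_n^2\Big)^{1/2}.\tag{7}$$
Let $\tau^n$ be the path of length $n$ generated by $\pi_\theta$ from $s$ in the true MDP. Rewards lie in $[0,1]$, so Lemma 3 gives
$$\operatorname{err}(s,\theta)\le\frac1H\sum_{n\ge1}\gamma^n\,\mathrm{TV}_n\le\frac{58}H\sum_{n\ge1}\gamma^n\,\mathbb E[J(\theta,\tau^n)\mid\theta].$$
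Part (a) follows from (7) and Jensen's inequality.

For (b), let $u_n=\mathbb EJ(\theta,\tau^n)$, averaging also over $\theta$. Apply Lemma 5 to the pair $(X(\theta,\tau^n),\theta-\theta^*)$. With Lemma 4, this gives
$$u_n^2\le192\,d\;\mathbb E\min\{1,I(\theta',\tau^n)\}.$$
Now use (7) and $116\sqrt{192}<1700$. ∎

### A.7 Proof of Lemma 6

Let $\Phi_k(w)=\sum_{j<k}\min\{1,\langle x_j,w\rangle^2\}$. The sets $W_k=\{w\in W:\Phi_k(w)\le B\}$ decrease with $k$. Put
$$\sigma_k=\max_{w\in W_k}|\langle x_k,w\rangle|,\qquad\tilde x_k=\frac{x_k}{\max\{1,\sigma_k\}},\qquad\mathcal B=\{k:\sigma_k>1\}.$$
For $w\in W_k$ and $j\le k$, we have $\langle\tilde x_j,w\rangle^2\le\min\{1,\langle x_j,w\rangle^2\}$.

Let $m=\dim\operatorname{span}W$, which we may assume is positive. Choose a basis $w^1,\dots,w^m\in W$ of maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $w\in W$ has coordinates in $[-1,1]$. Represent $x$ by $(\langle x,w^i\rangle)_{i\le m}$, which preserves the pairing with $W$.

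In these coordinates, let
$$A_k=\frac1m\mathrm{Id}+\sum_{j<k}\tilde x_j\tilde x_j^\top,\qquad u_k=\min\{1,\|\tilde x_k\|^2_{A_k^{-1}}\}.$$
We have $\min\{1,u\}\le2\log(1+u)$ and $\|\tilde x_k\|^2\le mR^2$. The determinant identity for rank-one updates and the AM–GM inequality give
$$\sum_ku_k\le2\log\frac{\det A_{K+1}}{\det A_1}\le\Lambda.$$

For $w\in W_k$ we have $\|w\|_{A_k}^2\le1+\Phi_k(w)$ and $|\langle\tilde x_k,w\rangle|\le1$. Hence
$$\langle\tilde x_k,w\rangle^2\le(1+\Phi_k(w))\,u_k\le2Bu_k.$$
If $k\notin\mathcal B$, then $\tilde x_k=x_k$, which gives (a). If $k\in\mathcal B$, maximizing over $w\in W_k$ gives $1\le2Bu_k$, so $|\mathcal B|\le2B\Lambda$. In both cases the $k$-th term of (b) is at most $2Bu_k$. ∎

## B Proofs of the Main Theorems

We begin with a reduction common to Theorems 1 and 2. If $T\le dH$ or $\log(1/\delta)\ge T/H$, both theorems follow from the trivial bound $HT$. Assume otherwise, and set $K=\lceil4T/H\rceil\le5T/H$. Chernoff bounds for the coins give
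$$\Pr(t_{K+1}\le T)\le e^{-K+1.5(e-1)T/H}\le\delta,$$
$$\Pr(t_{K+1}>10T+1)\le e^{K-10(1-1/e)T/H}\le\delta.$$
So with probability at least $1-2\delta$,
$$T<t_{K+1}\le11T.\tag{8}$$
By Lemma 1, it suffices to prove the following on (8), outside an event of probability $2\delta$:
$$\sum_{k\le K}G_k\le C\sqrt K\,\big(dL_T+\log(1/\delta)\big).\tag{9}$$
Here $L_T=\log T$ for Theorem 1 and $L_T=\sqrt{\log T}$ for Theorem 2. Replacing $\delta$ by $\delta/6$ then changes only $C$.

Let $\tau_k$ be the path of epoch $k$, and let $\varepsilon_k=\operatorname{err}(s_{t_k},\theta_k)$. Let $\mathbb E_k$ condition on the history up to $s_{t_k}$, before $\theta_k$ is selected. If $Y_k\in[0,1]$ is determined by the end of epoch $k$, each of the following holds with probability at least $1-\delta$:
$$\sum_{k\le K}\mathbb E_kY_k\le2\sum_{k\le K}Y_k+2\log\frac1\delta,\qquad\sum_{k\le K}Y_k\le2\sum_{k\le K}\mathbb E_kY_k+\log\frac1\delta.\tag{10}$$
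These follow from Markov's inequality and the bounds $\mathbb E_ke^{-Y_k}\le e^{-\mathbb E_kY_k/2}$ and $\mathbb E_ke^{Y_k}\le e^{2\mathbb E_kY_k}$.

### B.1 Proof of Theorem 1

**Step 1: using the objective.** Let $\beta=2d\log(11T)+2+\log(1/\delta)$. Work on (8) and the event of Lemma 2. Comparing $\theta_k$ with $\theta^*$ in (2) gives
$$0\le G_k\le\varepsilon_k+\frac{\beta-F_{t_k}(\theta_k)}{\sqrt k}.\tag{11}$$
Let $\mathcal K=\{k\le K:\varepsilon_k\ge\beta/\sqrt k\}$ and $E=\sum_{k\in\mathcal K}\varepsilon_k$. Then
$$\sum_{k\le K}G_k\le4\beta\sqrt K+2E.\tag{12}$$
For $k\in\mathcal K$, (11) also gives $F_{t_k}(\theta_k)\le2\sqrt K\varepsilon_k$.

We apply Lemma 6 pathwise, with $W=\Theta-\theta^*$, $w_k=\theta_k-\theta^*$, $x_k=X(\theta_k,\tau_k)$ and $R=22T$. Then $\Lambda\le Cd\log T$. By Lemma 4, $\langle x_k,w_k\rangle=J_k:=J(\theta_k,\tau_k)$. For $k\in\mathcal K$, the same lemma gives
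$$\Phi_k\le24F_{t_k}(\theta_k)\le48\sqrt K\varepsilon_k,\qquad1+\Phi_k\le49\sqrt K\varepsilon_k.\tag{13}$$

**Step 2: passing to the observed paths.** Let $Y_k=J_k^{7/4}\varepsilon_k^{-3/4}$ for $k\in\mathcal K$, and $Y_k=0$ otherwise. Then $0\le Y_k\le\sqrt K$. Both $\varepsilon_k$ and membership in $\mathcal K$ are determined at the start of epoch $k$. Proposition 1(a) gives $\varepsilon_k\le C\,\mathbb E_kY_k$ on $\mathcal K$. By (10), outside an event of probability $\delta$,
$$E\le C\sum_{k\in\mathcal K}Y_k+C\sqrt K\log(1/\delta).\tag{14}$$
For any $\mathcal I\subseteq\mathcal K$, Hölder's inequality gives
$$\sum_{\mathcal I}Y_k\le\Big(\sum_{\mathcal I}\frac{J_k^2}{\varepsilon_k}\Big)^{7/8}\Big(\sum_{\mathcal I}\varepsilon_k\Big)^{1/8}.\tag{15}$$

**Step 3: summation.** Let $\mathcal B$ be the set from Lemma 6 for $B=48\sqrt K$, so that $|\mathcal B|\le96\sqrt K\Lambda$. By (13), (15) and Lemma 6(a),
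$$\sum_{\mathcal K\setminus\mathcal B}Y_k\le(49\sqrt K\Lambda)^{7/8}E^{1/8}.$$

For $m\ge0$, let $\mathcal I_m=\{k\in\mathcal K\cap\mathcal B:2^{-m-1}<\varepsilon_k\le2^{-m}\}$. If this set is nonempty, then $48\sqrt K2^{-m}\ge1$. Lemma 6(b) with this value of $B$ gives
$$\sum_{\mathcal I_m}J_k^2/\varepsilon_k\le192\sqrt K\Lambda.$$
Also $\sum_{\mathcal I_m}\varepsilon_k\le2^{-m}|\mathcal B|$. By (15), $\sum_{\mathcal I_m}Y_k\le192\sqrt K\Lambda\,2^{-m/8}$, which is summable in $m$.

Substituting into (14),
$$E\le C(\sqrt K\Lambda)^{7/8}E^{1/8}+C\sqrt K\big(\Lambda+\log(1/\delta)\big).$$
Young's inequality gives $E\le C\sqrt K(\Lambda+\log(1/\delta))$. With (12), this proves (9). ∎

### B.2 Proof of Theorem 2

If $H\log T\ge T$, the trivial bound suffices. So assume $\lambda=\sqrt{H\log T/T}<1$. Define
$$o_k(\theta)=\frac{V^*(s_{t_k};\theta)-V^*(s_{t_k})}H\in[-1,1],$$
$$\Psi_k=\int\exp\Big(\frac{\ell_{t_k}(\theta)-\ell_{t_k}(\theta^*)}2+\lambda\sum_{j<k}o_j(\theta)\Big)\mu(d\theta).$$
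Then $G_k=\varepsilon_k-o_k(\theta_k)$ and $\Psi_1=1$. The integrand is proportional to the density of $\rho_k$. Put
$$\bar o_k=\int o_k\,d\rho_k,\qquad\iota_k=\int\mathbb E_k\min\{1,I(\theta',\tau_k)\}\,\rho_k(d\theta').$$

**Step 1: a lower bound on the potential.** Take $\theta\in(1-1/T)\theta^*+\Theta/T$. Then $P_\theta\ge(1-1/T)P_{\theta^*}$. In particular, $\Psi_k>0$ for all $k$, so (3) is well defined.

The laws of $n$ transitions under $\theta$ and $\theta^*$ differ by at most $n/T$ in total variation, for every policy. Hence $|o_j(\theta)|\le H/T$. On (8), using (1),
$$\log\Psi_{K+1}\ge-d\log T-11-\lambda KH/T\ge-d\log T-16.\tag{16}$$

**Step 2: the change in one epoch.** Fix $\theta'$. Let $Y$ be the square root of the likelihood ratio of $\theta'$ to $\theta^*$ over epoch $k$. Let $U=\min\{1,I(\theta',\tau_k)\}$.

Condition on $\theta_k$ and on the epoch length. The likelihood ratio and the process in Appendix A.2 are both supermartingales, so
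$$\mathbb E_kY^2\le1,\qquad\mathbb E_k[Y(1+U)]\le\mathbb E_k[Ye^{I(\theta',\tau_k)}]\le1.$$
Since $2U(1-Y)\le U+(1-Y)^2$, we have $U\le2UY+(1-Y)^2$. Taking expectations gives $\mathbb E_kU\le4(1-\mathbb E_kY)$.

Now $\Psi_{k+1}/\Psi_k=\int Ye^{\lambda o_k(\theta')}\rho_k(d\theta')$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and $4e<11$,
$$\mathbb E_k\frac{\Psi_{k+1}}{\Psi_k}\le\int e^{\lambda o_k}\Big(1-\frac{\mathbb E_kU}4\Big)d\rho_k\le\exp\Big(\lambda\bar o_k+\lambda^2-\frac{\iota_k}{11}\Big).$$
By Markov's inequality, outside an event of probability $\delta$,
$$\log\Psi_{K+1}\le\sum_{k\le K}\Big(\lambda\bar o_k+\lambda^2-\frac{\iota_k}{11}\Big)+\log\frac1\delta.\tag{17}$$

**Step 3: decoupling.** Proposition 1(b) gives
$$\lambda\,\mathbb E_k\varepsilon_k\le1700\lambda\sqrt{d\iota_k}\le\iota_k/11+Cd\lambda^2.$$
Combining this with (16) and (17),
$$\lambda\sum_{k\le K}\mathbb E_kG_k\le Cd\lambda^2K+d\log T+16+\log(1/\delta).$$
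Divide by $\lambda$ and apply the second inequality of (10) to $G_k$. Since $\lambda^2K\le5\log T$, this proves (9) with $L_T=\sqrt{\log T}$. ∎

### B.3 Proof of Theorem 3

Notation introduced here is local to this proof.

**Step 1: the instances.** Put $n=d-2$, $L=\log(e+HT/d^2)$ and
$$M=\lceil\min\{L/2,T/H\}\rceil,\qquad m=\frac{8T}M\ge4H,\qquad\eta=\frac1{4H},\qquad z_j=H2^{j-M}.$$
Let $U=[-b,b]^n$ with $b=1/(2\sqrt n)$, so that $U$ has diameter one. The unknown vector is $u\in U$. The action set is a finite $\epsilon$-net of $U$, with $\epsilon$ chosen at the end.

States are pairs $(x,j)\in\{0,1\}\times\{0,\dots,M\}$. The reward is $x$, and the initial state is $(1,0)$. Given the state and the action $a$, the two coordinates move independently:

- If $j<M$, it increases by one with probability $1/m$. Otherwise it stays.
- If $x=0$, it flips with probability $\eta$.
- If $x=1$, it flips with probability $f=\eta(1+z_j\|a-u\|^2)\le1/2$.

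These probabilities are linear in $\theta=(1,u,\|u\|^2)\in\mathbb R^d$, and $\|\theta\|\le1.2$. The coefficient vector of $f$ is $\eta(1+z_j\|a\|^2,-2z_ja,z_j)$, whose norm is less than $1/2$. This gives the stated feature bound.

Let $V^\circ$ be the value function when $x$ always flips with probability $\eta$. It depends only on $x$, and
$$\Gamma:=V^\circ(1)-V^\circ(0)=\frac H{1+\gamma/2}\in[2H/3,H].$$
For $s=(x,j)$ and $y=z_j\|a-u\|^2$,
$$\Delta^\circ(s,a):=V^\circ(s)-x-\gamma\,\mathbb E[V^\circ(s')|s,a]=\gamma\Gamma\eta\,xy\in[xy/12,\ xy/4].\tag{18}$$
Playing the action nearest to $u$ shows that $V^*\ge V^\circ-H^2\epsilon^2$. So replacing $V^*$ by $V^\circ$ increases either regret by at most $TH^2\epsilon^2$. We bound the modified regrets from below, uniformly in $\epsilon$.

Draw the coordinates of $u$ independently with density $v\mapsto b^{-1}\cos^2(\pi v/(2b))$ on $[-b,b]$. The joint density $\varpi$ vanishes on $\partial U$, and
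$$\mathbb E\|\nabla\log\varpi\|^2=n\pi^2/b^2\le40n^2.$$
Expectations now include this prior. Put $D_0=\min\{T,d\sqrt{HTL}\}\ge H$.

**Step 2: an estimation bound.** Let $\hat a_t\in U$ and $\chi_t\in\{0,1\}$ be functions of the history up to time $t$ and of independent randomness. Suppose that $\hat a_t=a_t$ and $\chi_t=1$ whenever $x_t=1$. Define
$$y_t=z_{j_t}\|\hat a_t-u\|^2,\qquad\zeta_t=\frac{\chi_ty_t}{1+y_t},\qquad D=\sum_{t\le T}\mathbb E\zeta_t.$$

*Claim. If $\sum_{t\le T}\mathbb E\chi_t\ge T/4$, then $D\ge cD_0$.*

Let $\psi_t=\mathbf 1\{j_t<M\}/z_{j_t}$. Define the score and its weighted second moment by
$$S_t=\nabla\log\varpi(u)+\sum_{i<t}\nabla_u\log P_u(s_{i+1}|s_i,a_i),\qquad Q_t=\mathbb E[\psi_t\|S_t\|^2].$$
Given $u$ and the history, $S_{t+1}-S_t$ has mean zero and is independent of $j_{t+1}$. Its conditional second moment is
$$x_t\frac{\|\nabla_uf\|^2}{f(1-f)}\le x_t\frac{8\eta z_{j_t}y_t}{1+y_t}\le\frac{2z_{j_t}\zeta_t}H.$$
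The conditional mean of $\psi_{t+1}$ is at most $(1-\frac1{2m})\psi_t$. Hence $Q_{t+1}\le(1-\frac1{2m})Q_t+2\,\mathbb E\zeta_t/H$. Summing,
$$\sum_{t\le T}Q_t\le2m\Big(Q_1+\frac{2D}H\Big)\le\frac{16T}{MH}\,(40n^22^M+2D).\tag{19}$$

Fix the history and all internal randomness, and consider the vector field
$$v_t(u)=\chi_t\mathbf 1\{j_t<M\}\frac{u-\hat a_t}{\sqrt{1+y_t}}.$$
It satisfies $\|v_t\|^2=\zeta_t\psi_t$. Its divergence satisfies
$$\operatorname{div}v_t=\chi_t\mathbf 1\{j_t<M\}\frac{n(1+y_t)-y_t}{(1+y_t)^{3/2}}\ge n\Big(\chi_t\mathbf 1\{j_t<M\}-\frac32\zeta_t\Big),$$
because the numerator is at least $n$ and $(1+y)^{-3/2}\ge1-\frac32\cdot\frac y{1+y}$.

The joint density of $u$ and the history is smooth in $u$, vanishes on $\partial U$, and has logarithmic gradient $S_t$. Integration by parts gives
$$\mathbb E\operatorname{div}v_t=-\mathbb E\langle v_t,S_t\rangle\le\sqrt{Q_t\,\mathbb E\zeta_t}.$$
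By Markov's inequality, $\Pr(j_t=M)\le T/(mM)=1/8$ for $t\le T$. Summing over $t$ and using Cauchy–Schwarz,
$$n\Big(\frac T8-\frac{3D}2\Big)\le\Big(D\sum_{t\le T}Q_t\Big)^{1/2}.$$
So either $D\ge T/24$, or (19) gives $n^2THM\le4096\,D\,(40n^22^M+2D)$. In both cases,
$$D\ge c\min\{T,\ THM2^{-M},\ n\sqrt{THM}\}.$$
We have $n\ge d/3$ and $2^M\le2e^{L/2}\le4\max\{1,\sqrt{HT}/d\}$. Thus $D\ge c\min\{T,d\sqrt{THM}\}$. Finally, $M\ge L/2$ or $M\ge T/H$, and either inequality gives the claim.

**Step 3: the regret $\mathcal R$.** Take $\chi_t=1$. When $x_t=0$, draw $\hat a_t$ from $\pi_t(\cdot|(1,j_t))$ with fresh randomness. Condition on $u$, on $\pi_t$ and on the history before $a_t$. Write $j=j_t$, and let $\bar y$ be the conditional mean of $y_t$.

The function $g=V^\circ-V^{\pi_t}\ge0$ is the value of $\pi_t$ for the reward $\Delta^\circ$. In its Bellman equation, keep only some of the transitions within level $j$. By (18),
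$$g(1,j)\ge\bar y/12+\gamma\big(1-1/m-\eta(1+\bar y)\big)g(1,j),$$
$$g(0,j)\ge\gamma(1-1/m)\big(\eta\,g(1,j)+(1-\eta)g(0,j)\big).$$
Since $m\ge4H$ and $\gamma\ge1/2$, these imply
$$g(1,j)\ge\frac H{24}\cdot\frac{\bar y}{1+\bar y},\qquad g(0,j)\ge\frac{g(1,j)}{32}.$$
The map $y\mapsto y/(1+y)$ is concave, so $\mathbb Eg(s_t)\ge H\,\mathbb E\zeta_t/768$. By the claim, the modified regret has expectation at least $cHD_0$.

**Step 4: the regret $\mathcal R^{\rm ns}$.** Take $\chi_t=x_t$ and $\hat a_t=a_t$. Put $p_t=\mathbb Ex_t$ and $w_t=\mathbb E[x_ty_t]$. By telescoping and (18), the modified regret has expectation
$$\sum_{t\le T}\sum_{i\ge0}\gamma^i\,\mathbb E\Delta^\circ(s_{t+i},a_{t+i})\ge\frac1{12}\sum_{t\le T}H(1-\gamma^t)w_t\ge\frac1{24}\sum_{t\le T}\min\{t,H\}\,w_t.\tag{20}$$
The dynamics give $p_{t+1}-p_t=\eta(1-2p_t-w_t)$, with $p_1=1$. For every integer $N\ge1$, therefore,
$$N\le\sum_{t\le N}(2p_t+w_t)\le N+4H.\tag{21}$$
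There are two cases.

- Suppose $\sum_{t\le T}p_t<T/4$. Then (21) gives $\sum_{t\le T}w_t>T/2$ and $\sum_{t\le H}w_t\le5H\le T/4$. So (20) is at least $HT/96$.
- Otherwise the claim gives $D\ge cD_0\ge cH$. We have $w_t\ge\mathbb E\zeta_t$, and the times $t\le D/2$ contribute at most $D/2$ to $D$. So (20) is at least $\frac D{48}\min\{D/2,H\}\ge cHD_0$.

Both modified regrets therefore have prior expectation at least $cHD_0$. Choose $\epsilon$ so that $TH^2\epsilon^2$ is at most half of this bound. The supremum over $u$ is at least the prior average, which proves the theorem. ∎
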